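\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\Err}{\mathcal E}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title[Fourier minimization and linear interpolation]{Fourier minimization, linear interpolation, and the error per missing value}
\author{Claude}
\date{Autonomous unpublished manuscript}

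\begin{document}

\begin{abstract}
Burstein, Iosevich, Mayeli and Nathan fill in the missing values of a time series by minimizing the $L^1$ norm of its Fourier transform, and report an experiment in which this beats linear interpolation. We ask whether it can ever be much worse. Let each value of an arbitrary series of length $N$ be missing with probability $p\le\frac12$. We prove that the expected mean absolute error on the missing set is at most a constant times an average of the Fourier coefficients in which the largest ones are heavily discounted. No sparsity is assumed, and the constant depends on neither $N$ nor $p$. Bounds based on the theorems of Bourgain and Talagrand lose a factor of at least $p^{-1/2}$. It follows that, up to a negligible term, the mean absolute error is at most a constant times the root mean square error of linear interpolation, or of any linear rule of bounded order. The root mean square error of Fourier minimization obeys a similar bound when fewer than $c\sqrt N$ values are missing, and can exceed it by a power of $N$ beyond this threshold. The cause is an echo: one outlier reappears at pairs of missing points placed symmetrically around it.
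\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

Let $f:\Z_N\to\CC$ be a time series whose values on a set $M\subset\Z_N$ have been lost. Burstein, Iosevich, Mayeli and Nathan (\cite{BIMN}) propose to replace $f$ by a solution of
\begin{equation}\label{eq:alg}
\text{minimize } \|\wh g\|_1 \quad\text{subject to}\quad g(x)=f(x) \text{ for } x\notin M.
\end{equation}
They judge the result by the mean absolute error on $M$. Their theorems require $\wh f$ to be very strongly concentrated. Nevertheless, on a real data set, they find that Fourier minimization has less than half the error of linear interpolation.

This suggests a question. Suppose that $M$ is random and nothing is assumed about $f$. Can the error of \eqref{eq:alg}, per missing value, be much larger than the error of linear interpolation? The answer depends on how the error is averaged. Theorems \ref{thm:main} and \ref{thm:linear} show that the mean absolute error of \eqref{eq:alg} is controlled by the root mean square error of linear interpolation at every missing rate up to $\frac12$. Theorems \ref{thm:rms} and \ref{thm:echo} show that its root mean square error is so controlled only until about $\sqrt N$ values are missing.

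\subsection{Notation and conventions}

We put $\chi(t)=e^{2\pi i t/N}$ and
$$\wh f(m)=N^{-\frac12}\sum_{x\in\Z_N}f(x)\chi(-mx),\qquad \langle a,b\rangle=\sum_{x\in\Z_N} a(x)\overline{b(x)}=\langle\wh a,\wh b\rangle .$$
The norms $\|\cdot\|_r$ and $\|\cdot\|_{L^r(S)}$ use counting measure, while $\|f\|_{L^r(\mu)}=N^{-1/r}\|f\|_r$. The letters $c,C$ denote positive constants which never depend on $N$, $p$ or $f$.

A random subset of $\Z_N$ is \emph{$p$-generic} if it contains each point independently with probability $p$. The series $f$ is always fixed before $M$ is drawn.

The solution of \eqref{eq:alg} need not be unique. For every solution, the error $h=f-g$ belongs to
$$\A(M)=\{h:\ \supp h\subset M,\ \|\wh f-\wh h\|_1\le\|\wh f\|_1\}.$$
This set is compact, contains $0$, and increases with $M$. When $M$ has expected size $pN$, we define
$$\Err_r(f,M)=\sup_{h\in\A(M)}\Big(\frac1{pN}\sum_{x\in M}|h(x)|^r\Big)^{1/r}.$$
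Thus $\Err_1$ bounds the mean absolute error, and $\Err_2$ the root mean square error, of every solution.

\subsection{$L^1$-minimization and the error per missing value}

Our starting point is the following result.

\begin{theorem}[\cite{BIMN}]\label{thm:BIMN}
Let $M$ be $p$-generic with $p\le c/\log N$. Suppose that $\|\wh f\|_{L^1(S^c)}\le\frac{\epsilon}{N}\|\wh f\|_1$ for a set $S$ with $|S|\le cN/(\log N\log\log N)$. Then, with probability $1-o_N(1)$, every solution of \eqref{eq:alg} satisfies
$$\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|\le4\epsilon\|f\|_{L^1(\mu)}.$$
\end{theorem}

The proof follows Donoho and Stark (\cite{DS}). A theorem of Talagrand (\cite{Tal}) shows that, with high probability, all functions $h$ supported in $M$ satisfy
\begin{equation}\label{eq:nsp}
\|\wh h\|_{L^1(S)}\le\tfrac14\|\wh h\|_1 .
\end{equation}
For $h\in\A(M)$, the triangle inequality gives $\|\wh h\|_{L^1(S^c)}-\|\wh h\|_{L^1(S)}\le2\|\wh f\|_{L^1(S^c)}$. Hence \eqref{eq:nsp} implies
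\begin{equation}\label{eq:logan}
\|\wh h\|_1\le4\|\wh f\|_{L^1(S^c)},
\end{equation}
and one concludes by Fourier inversion.

The same tools say something about arbitrary $f$. If $\|\wh h\|_{L^2(\mu)}\le K\|\wh h\|_{L^1(\mu)}$ for all $h$ supported in $M$, then Plancherel's identity gives
\begin{equation}\label{eq:old}
\Err_2(f,M)\le 2Kp^{-\frac12}\|\wh f\|_{L^1(\mu)}.
\end{equation}
Talagrand's theorem allows $K\approx\sqrt{\log N\log\log N}$, and Bourgain's theorem (\cite{Bour}) allows a bounded $K$ when $p$ is a negative power of $N$. Even then, \eqref{eq:old} deteriorates as the data become more complete. Our first result removes both $K$ and $p^{-1/2}$ for the mean absolute error. It also replaces $\|\wh f\|_{L^1(\mu)}$ by a smaller quantity.

\begin{definition}
Let $\wh f^{\,*}(1)\ge\dots\ge\wh f^{\,*}(N)$ be the numbers $|\wh f(m)|$ in decreasing order. For $\alpha\ge0$, set
$$T_\alpha(f)=\frac1N\sum_{k=1}^N\Big(\frac kN\Big)^{\alpha}\wh f^{\,*}(k).$$
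In particular, $T_\alpha(f)\le T_0(f)=\|\wh f\|_{L^1(\mu)}\le\|f\|_{L^2(\mu)}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $f:\Z_N\to\CC$ be arbitrary and let $0<p\le\frac12$. Suppose that $M$ is $p$-generic, or is a uniformly random set of exactly $pN$ points. Then, for every $\alpha\ge0$,
\begin{equation}\label{eq:main}
\E\,\Err_1(f,M)\le C_\alpha T_\alpha(f).
\end{equation}
\end{theorem}

\begin{remark}
No imputation method can replace $C_\alpha$ by a number below $1$, at any missing rate. Indeed, if $f$ consists of independent random signs, then $T_\alpha(f)\le1$, while every guess of a missing value has expected error at least $1$. It is also essential that $f$ be fixed in advance. For $f=1_M$ the algorithm returns $0$, so its mean absolute error is $1$, although $T_0(f)\le\sqrt{|M|/N}$. Thus a bound that holds for all $f$ simultaneously must contain the factor $p^{-1/2}$.
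\end{remark}

We now make the comparison with linear interpolation. We give the competing rule two advantages: it sees the true values of all the neighbors of a point, and its coefficients may be chosen with knowledge of $f$.

\begin{theorem}\label{thm:linear}
Let $d\ge1$ and $\alpha\ge2d$. Given complex numbers $c_j$, $0<|j|\le d$, let
$$\ell(x)=f(x)-\sum_{0<|j|\le d}c_jf(x+j),\qquad x\in\Z_N.$$
Then $T_\alpha(f)\le C_{d,\alpha}(\|\ell\|_{L^2(\mu)}+N^{-\alpha}\|f\|_{L^2(\mu)})$. Consequently, for $M$ as in Theorem \ref{thm:main},
\begin{equation}\label{eq:linear}
\E\,\Err_1(f,M)\le C_{d,\alpha}\big(\|\ell\|_{L^2(\mu)}+N^{-\alpha}\|f\|_{L^2(\mu)}\big).
\end{equation}
The constants do not depend on the coefficients $c_j$.
\end{theorem}

\begin{remark}
Linear interpolation, with neighbors taken modulo $N$, is the case $d=1$, $c_{\pm1}=\frac12$. Higher central differences show that if $f(x)=F(x/N)$, with $F$ a $1$-periodic function of class $C^{2d}$, then $\E\,\Err_1=O(N^{-2d})$. The algorithm achieves this for every $d$, although it has no parameters and does not favor low frequencies.
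\end{remark}

Our argument also sharpens Theorem \ref{thm:BIMN} for a fixed series.

\begin{theorem}\label{thm:conc}
Let $M$ be $p$-generic with $0<p\le\frac12$, and let $|S|\le N/2$. Let $\Omega$ be the event that \eqref{eq:nsp} holds for all $h$ supported in $M$. Then
$$\E\big[1_\Omega\,\Err_1(f,M)\big]\le\frac CN\|\wh f\|_{L^1(S^c)}.$$
\end{theorem}

\begin{remark}
Since $\|\wh f\|_1\le N^{3/2}\|f\|_{L^1(\mu)}$, under the hypotheses of Theorem \ref{thm:BIMN} the right side is at most $C\epsilon N^{-1/2}\|f\|_{L^1(\mu)}$. The gain is a factor of order $\sqrt N$.
\end{remark}

When few values are missing, the root mean square error can be controlled too.

\begin{theorem}\label{thm:rms}
Let $\alpha\ge0$ and $0<\eta<1$, and let $M$ be $p$-generic with $0<p\le\frac{\eta}{36}N^{-1/2}$. For every $f:\Z_N\to\CC$, with probability at least $1-\eta$,
$$\Err_2(f,M)\le C_{\alpha,\eta}T_\alpha(f).$$
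\end{theorem}

We shall see in Subsection \ref{sub:example} that the scale $p\approx N^{-1/2}$ is sharp.

\subsubsection{Connections with the theory of signal recovery}

The theorems of Bourgain and Talagrand were applied to recovery from random losses in \cite{IM} and \cite{IKLM}. Burstein, Iosevich and Krause have since obtained new selection theorems (\cite{BIK1}, \cite{BIK3}) and restricted isometry estimates (\cite{BIK2}). The latter improve the guarantees of \cite{FR} for signals with a small ratio $\|\wh f\|_1/\|\wh f\|_2$. These results hold for all signals on one event, so, as we saw above, they cannot give \eqref{eq:main}. The theory for a fixed signal in \cite{CRT} and \cite{CP} is designed for few observations. It gives exact recovery or bounds on the total error, under sparsity conditions involving $\log N$. Theorem \ref{thm:main} shows that the total absolute error is proportional to the number of missing values.

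Several ingredients of our proof are borrowed. Lemma \ref{lem:sym} is standard symmetrization and Gaussian comparison (see \cite{LT}). Lemma \ref{lem:weight} combines repeated truncation, as in de Leeuw, Kahane and Katznelson (\cite{dLKK}), with independent batches of samples, as in the golfing scheme of Gross (\cite{Gross}). Its closest relative known to us is the argument of Bandeira et al.\ (\cite{BBD}) for the Lov\'asz number of a random circulant graph. They use vanishing on a random set to introduce random signs, and then truncate the resulting Fourier series. The sharp asymptotics in that problem are in \cite{Chen}.

The additional step, which produces the correct dependence on $p$, is Lemma \ref{lem:phase}. To first order, $\|\wh f-\wh h\|_1$ is affine in $h$. At second order there is a penalty, unless $\wh h(m)$ is a real multiple of $\wh f(m)$. That condition can be written as $h(x)=\sum_yJ(x+y)\overline{h(y)}$, for a kernel $J$ determined by $f$. It links pairs of points, and a given pair is missing with probability only $p^2$.

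\subsection{An example: the echoes of an outlier}\label{sub:example}

Consider the constant series with one dropout,
$$f_0(0)=0,\qquad f_0(x)=1\ \text{ for }x\ne0 .$$
Here $T_\alpha(f_0)\le2N^{-1/2}$, and linear interpolation has $\|\ell\|_{L^r(\mu)}\le2N^{-1/r}$ for every $r\ge1$.

\begin{theorem}\label{thm:echo}
Suppose that $0\notin M$, and let $\Lambda=M\cap(-M)$. Let $g$ be any solution of \eqref{eq:alg} for $f=f_0$, and put $h=f_0-g$.
\begin{enumerate}
\item[(a)] If $\Lambda=\emptyset$, then $\|h\|_\infty\le64|M|/N$. If $\Lambda\ne\emptyset$, then $\|h\|_1\ge1$.
\item[(b)] Let $M$ be $p$-generic, conditioned on $0\notin M$, with $N^{-2/3}\le p\le\frac12$. With probability $1-o_N(1)$, either $\Lambda=\emptyset$ or
$$\sum_{x\in\Lambda}|h(x)|\ge\max\Big\{\frac12,\ cp\sqrt{\frac N{\log N}}\Big\}.$$
\item[(c)] If moreover $p\sqrt N\to\infty$, then with probability $1-o_N(1)$, for all $r\ge1$,
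$$\Big(\frac1{pN}\sum_{x\in M}|h(x)|^r\Big)^{1/r}\ge\frac{c\,p^{\frac1r-1}}{\sqrt{N\log N}}.$$
\end{enumerate}
\end{theorem}

For instance, let $x\neq-x$ be as far from the dropout as we like. If only $f_0(x)$ is missing, it is imputed with error $O(1/N)$. If exactly $f_0(x)$ and $f_0(-x)$ are missing, one of them is imputed with error at least $\frac12$. As in the birthday problem, such pairs appear in a random set when its size reaches the order $\sqrt N$.

\begin{remark}
Take $p=N^{-\theta}$ with $0<\theta<\frac12$. Part (c) shows that \eqref{eq:main} and \eqref{eq:linear} fail by a power of $N$ if $\Err_1$ is replaced by $\Err_r$ for any $r>1$. Likewise, \eqref{eq:linear} fails if $\|\ell\|_{L^2(\mu)}$ is replaced by $\|\ell\|_{L^r(\mu)}$ for any $r<2$. So neither exponent in \eqref{eq:linear} can be improved. For $r=2$, the single series $f_0$ attains \eqref{eq:old} up to a factor of order $\sqrt{\log N}$.
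\end{remark}

\begin{remark}
Theorem \ref{thm:main} does not extend to all bounded orthonormal systems. On the group $\Z_2^n$, with $N=2^n$, we have $\Lambda=M$. When $pN\ge\log N$, the proof of Theorem \ref{thm:echo} gives $\|h\|_1\ge c\sqrt{pN/\log N}$ with high probability. This contradicts the analogue of \eqref{eq:main} if $p\log N\to0$. Our proof uses the fact that $x\mapsto2x$ is at most two-to-one on $\Z_N$.
\end{remark}

\section{Proofs of theorems}

Throughout, we write $\wh f=u|\wh f|$ with $|u|\equiv1$, and define $w$ by $\wh w=u$. Thus $\|w\|_{L^2(\mu)}=1$.

\subsection{Proof of Theorem \ref{thm:main}}

Since $T_\alpha$ decreases with $\alpha$, we may assume $\alpha\ge1$. Constants in this subsection may depend on $\alpha$. Fix any enumeration $m_1,\dots,m_N$ of the frequencies, and put
$$\|h\|_*=\sum_{k=1}^N\Big(\frac kN\Big)^\alpha|\wh h(m_k)|,\qquad S_\sigma=\{m_k:k\le\sigma N\}\quad(0<\sigma\le1).$$
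Then $|S_\sigma|\le\sigma N$ and
\begin{equation}\label{eq:tail}
\|\wh h\|_{L^1(S_\sigma^c)}\le\sigma^{-\alpha}\|h\|_* .
\end{equation}

Let $\xi(x)$, $x\in\Z_N$, be independent complex random variables whose real and imaginary parts are independent standard Gaussians. They are independent of all random sets below. We have $\E|\xi(0)|^2=2$ and $\E|\xi(0)|^4=8$. For a fixed function $s$, each $\wh{s\xi}(m)$ has the law of $\|s\|_{L^2(\mu)}\xi(0)$.

The first lemma replaces the unknown phases of the error by random ones. It is proved in the Appendix.

\begin{lemma}\label{lem:sym}
Let $\HH$ be a compact set of functions on $\Z_N$ containing $0$, let $\Psi:\HH\to\mathbb R$ be continuous, and let $s:\Z_N\to[0,\infty)$. If $A$ is $(1-q)$-generic, $0<q<1$, then
$$\E\sup_{h\in\HH,\ \supp h\subset A}\Big[\sum_xs(x)|h(x)|+\Psi(h)\Big]\le\E\sup_{h\in\HH}\Big[\frac2q\re\langle h,s\xi\rangle+\Psi(h)\Big].$$
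\end{lemma}

For $a:\Z_N\to\CC$ and $B\subset\Z_N$, define
$$Y(a,B)=\sup\Big\{\sum_x|a(x)||h(x)|:\ \supp h\subset B,\ \|h\|_*\le1\Big\}.$$
This quantity increases with $B$.

\begin{lemma}\label{lem:weight}
If $a$ is fixed and $B$ is $(1-q)$-generic, $0<q<1$, then $\E\,Y(a,B)\le C_q\|a\|_{L^2(\mu)}$.
\end{lemma}

\begin{proof}
Let $V(q)$ be the best constant for the given $N$ and the given enumeration. Since $\|h\|_2\le\|\wh h\|_1\le N^\alpha\|h\|_*$, we have $V(q)\le N^{\alpha+1/2}$ for all $q$.

Let $s=|a|$ and normalize $\|s\|_{L^2(\mu)}=1$. As $1-q\le(1-q/2)^2$, we may assume that $B\subset A\cap B'$, where $A$ and $B'$ are independent and $(1-q/2)$-generic. Condition on $B'$ and apply Lemma \ref{lem:sym} with $\Psi=0$. This gives
$$\E\,Y(a,B)\le\frac4q\,\E\sup\big\{\re\langle h,s\xi\rangle:\ \supp h\subset B',\ \|h\|_*\le1\big\}.$$

Put $\sigma=q^4$ and $t=q^{-2}$. Define $a'$ by $\wh{a'}(m)=\wh{s\xi}(m)$ if $m\in S_\sigma$ or $|\wh{s\xi}(m)|>t$, and $\wh{a'}(m)=0$ otherwise. Then
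$$\E\|a'\|_{L^2(\mu)}^2\le2\sigma+8t^{-2}=10q^4 .$$
The transform of $s\xi-a'$ vanishes on $S_\sigma$ and is bounded by $t$. By \eqref{eq:tail}, the supremum above is at most $t\sigma^{-\alpha}+Y(a',B')$. Since $a'$ is independent of $B'$ and $4\sqrt{10}<13$, we obtain
$$V(q)\le4q^{-3-4\alpha}+13q\,V(q/2).$$
After $j$ iterations, the coefficient of $V(q/2^j)$ is $(13q)^j2^{-j(j-1)/2}$, which tends to zero. Therefore
$$V(q)\le4\sum_{j\ge0}(13q)^j\,2^{-j(j-1)/2}\,(2^j/q)^{3+4\alpha}.$$
The series converges, and its sum depends only on $q$ and $\alpha$.
\end{proof}

Next we prove a substitute for \eqref{eq:logan} which needs no concentration hypothesis.

\begin{lemma}\label{lem:apriori}
Let $B$ be $\frac34$-generic, and let $R(B)=\sup\{\|h\|_*:h\in\A(B)\}$. Then $\E R(B)\le C\|f\|_*$.
\end{lemma}

\begin{proof}
Define $w_\sigma$ by $\wh{w_\sigma}=u1_{S_\sigma}$, so that $\|w_\sigma\|_{L^2(\mu)}\le\sqrt\sigma$. Let $h\in\A(B)$. Use $|\wh f-\wh h|\ge|\wh f|-\re(\overline u\wh h)$ on $S_\sigma$, and $|\wh f-\wh h|\ge|\wh h|-|\wh f|$ on $S_\sigma^c$. Summing, we find that
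$$\|\wh h\|_{L^1(S_\sigma^c)}\le2\|\wh f\|_{L^1(S_\sigma^c)}+\re\langle h,w_\sigma\rangle\le2\|\wh f\|_{L^1(S_\sigma^c)}+Y(w_\sigma,B)\|h\|_* .$$

Fix $0<\rho\le1$, and average over $\sigma\in(0,\rho)$ with the probability density $\alpha\rho^{-\alpha}\sigma^{\alpha-1}$. The frequency $m_k$ lies in $S_\sigma^c$ exactly when $\sigma<k/N$. It therefore receives the weight $\min\{1,k/(\rho N)\}^\alpha$, which is between $(k/N)^\alpha$ and $\rho^{-\alpha}(k/N)^\alpha$. Hence
$$\|h\|_*\le2\rho^{-\alpha}\|f\|_*+X_\rho(B)\|h\|_*,$$
where $X_\rho(B)$ is the average of $Y(w_\sigma,B)$. In particular, $R(B)\le4\rho^{-\alpha}\|f\|_*$ whenever $X_\rho(B)\le\frac12$.

Let $n=\lceil4\alpha\rceil$, and write $B$ as the intersection of $n$ independent $(3/4)^{1/n}$-generic sets $B_i$. We have $X_\rho(B)\le\min_iX_\rho(B_i)$, and $\E X_\rho(B_i)\le C\sqrt\rho$ by Lemma \ref{lem:weight}. Markov's inequality and independence give
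$$\Pr\big(R(B)>4\rho^{-\alpha}\|f\|_*\big)\le(2C\sqrt\rho)^n\le C'\rho^{2\alpha}.$$
Thus $\Pr(R(B)>4t\|f\|_*)\le C't^{-2}$ for $t\ge1$, and we integrate in $t$.
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:phase}
Let $M$ be $p$-generic with $p\le\frac23$, let $R\ge0$, and put $S=S_{1/2}$. Then
$$\E\sup\big\{\|h\|_1:\ h\in\A(M),\ \|h\|_*\le R\big\}\le Cp\big(R+\|\wh f\|_{L^1(S^c)}\big).$$
\end{lemma}

\begin{proof}
For $p>\frac14$, use Lemma \ref{lem:weight} with $a\equiv1$ and $q=\frac13$, together with the monotonicity of $Y$. Suppose then that $p\le\frac14$. Write $M=A\cap B\cap D$, where the three sets are independent, $A$ and $B$ are $\frac12$-generic, and $D$ is $4p$-generic.

\smallskip
\emph{Step 1: Symmetrization.} Let $s=1+|w|$. Then $\|s\|_{L^2(\mu)}\le2$, and every $h$ satisfies
$$\|h\|_1\le\sum_xs(x)|h(x)|-\re\langle h,w\rangle .$$
Condition on $B$ and $D$, and apply Lemma \ref{lem:sym} with
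$$\HH=\{h\in\A(B\cap D):\|h\|_*\le R\},\qquad\Psi(h)=-\re\langle h,w\rangle .$$
Functions in $\HH$ are supported in $D$. So the expectation we wish to bound is at most
\begin{equation}\label{eq:goal}
\E\sup_{h\in\HH}\re\langle h,b-w\rangle,\qquad\text{where } b=4s\xi1_D .
\end{equation}

\smallskip
\emph{Step 2: Rotation of the phases.} Let $\kappa=|S^c|/N\ge\frac12$, and define the real function
$$\tau=\frac2\kappa\,1_{S^c}\im\big(\overline u\,\wh b\big).$$
Then $|\tau|\le4|\wh b|$ and
\begin{equation}\label{eq:tau}
-iu\tau=\kappa^{-1}1_{S^c}\Big(u^2\,\overline{\wh b}-\wh b\Big).
\end{equation}
Introduce the kernels
$$L(z)=\frac1{\kappa N}\sum_{m\notin S}\chi(mz),\qquad J(z)=\frac1{\kappa N}\sum_{m\notin S}u(m)^2\chi(mz).$$
They satisfy $L(0)=1$ and $\|L\|_2^2=\|J\|_2^2=\kappa^{-1}\le2$. The inverse Fourier transform of \eqref{eq:tau}, evaluated at $x$, is $\sum_y\big(J(x+y)\overline{b(y)}-L(x-y)b(y)\big)$. Separating the term $y=x$, we see that $ue^{-i\tau}$ is the Fourier transform of $w-b+a_1+a_2+a_3$, where
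\begin{align*}
\wh{a_1}&=u(e^{-i\tau}-1+i\tau),\\
a_2(x)&=\sum_{y\ne x}\big(J(x+y)\overline{b(y)}-L(x-y)b(y)\big),\\
a_3(x)&=J(2x)\overline{b(x)} .
\end{align*}

Let $h\in\HH$. Since $|ue^{-i\tau}|\equiv1$,
$$\|\wh f\|_1\ge\re\langle\wh f-\wh h,ue^{-i\tau}\rangle=\sum_m|\wh f(m)|\cos\tau(m)-\re\langle h,w-b+a_1+a_2+a_3\rangle .$$
Now $1-\cos\tau\le\tau^2/2$, and $h$ is supported in $B\cap D$. It follows that
\begin{equation}\label{eq:cert}
\re\langle h,b-w\rangle\le\frac12\sum_{m\notin S}|\wh f(m)|\tau(m)^2+R\,Y(a,B),\qquad a=a_1+1_Da_2+a_3 .
\end{equation}

\smallskip
\emph{Step 3: Expectations.} Given $D$, each $\wh b(m)$ has the law of $\sqrt v\,\xi(0)$, where
$$v=\frac{16}N\sum_{x\in D}s(x)^2,\qquad\E v\le256p .$$
Thus $\E[\tau(m)^2\mid D]\le Cv$ and $\E[\tau(m)^4\mid D]\le Cv^2$. The first estimate shows that the sum in \eqref{eq:cert} has expectation at most $Cp\|\wh f\|_{L^1(S^c)}$. Since $|\wh{a_1}|\le\tau^2/2$, the second gives $\E[\|a_1\|_{L^2(\mu)}\mid D]\le Cv$. Hence
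$$\E\|a_1\|_{L^2(\mu)}\le Cp .$$

Given $D$, the summands of $a_2(x)$ are independent and centered. Two distinct points both lie in $D$ with probability $16p^2$. Therefore
$$\E\|1_Da_2\|_2^2\le Cp^2\sum_{x,y}\big(|J(x+y)|^2+|L(x-y)|^2\big)s(y)^2\le Cp^2N .$$

Finally, $x\mapsto2x$ is at most two-to-one, so the Cauchy--Schwarz inequality gives
$$\E\|a_3\|_2\le\E\|a_3\|_1\le Cp\sum_x|J(2x)|s(x)\le Cp\,\|J\|_2\|s\|_2\le Cp\sqrt N .$$

Altogether, $\E\|a\|_{L^2(\mu)}\le Cp$. The function $a$ depends only on $D$ and $\xi$, so it is independent of $B$. Lemma \ref{lem:weight} yields $\E\,Y(a,B)\le Cp$. Inserting \eqref{eq:cert} into \eqref{eq:goal} completes the proof.
\end{proof}

We can now prove the theorem. Enumerate the frequencies so that $|\wh f(m_k)|=\wh f^{\,*}(k)$, which makes $\|f\|_*=NT_\alpha(f)$. Write the $p$-generic set as $M=M'\cap B$, where $M'$ is $\frac{4p}3$-generic, $B$ is $\frac34$-generic, and the two are independent. Every $h\in\A(M)$ belongs to $\A(M')$ and satisfies $\|h\|_*\le R(B)$. Condition on $B$ and apply Lemma \ref{lem:phase} to $M'$. By Lemma \ref{lem:apriori} and \eqref{eq:tail},
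$$\E\sup_{h\in\A(M)}\|h\|_1\le Cp\big(\E R(B)+2^\alpha\|f\|_*\big)\le CpN\,T_\alpha(f).$$
This is \eqref{eq:main}.

For sets of fixed size, let $\Phi(n)$ be the expectation of $\sup_{h\in\A(M)}\|h\|_1$ over uniformly random sets of $n$ points. It is nondecreasing in $n$. An integer mean of a binomial distribution is also a median (\cite{KB}), so an $\frac nN$-generic set has at least $n$ points with probability at least $\frac12$. The last display then gives $\frac12\Phi(n)\le Cn\,T_\alpha(f)$ for $n\le N/2$, as required.

\subsection{Proof of Theorem \ref{thm:linear}}

We have $|\wh\ell(m)|=|P(\chi(m))|\,|\wh f(m)|$, where
$$P(z)=z^d-\sum_{0<|j|\le d}c_jz^{d+j}=a\prod_{i=1}^n(z-\rho_i\zeta_i).$$
Here $d\le n\le2d$, $\rho_i\ge0$ and $|\zeta_i|=1$. The coefficient of $z^d$ is $1$, so $|a|\prod_i(1+\rho_i)\ge1$. If $|z|=|\zeta|=1$ and $\rho\ge0$, then
$$|z-\rho\zeta|^2=(1-\rho)^2+\rho|z-\zeta|^2\ge\tfrac14(1+\rho)^2|z-\zeta|^2 .$$
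Hence $|P(z)|\ge\prod_i\frac12|z-\zeta_i|$ on the unit circle.

Let $\delta(m)$ be the distance in $\mathbb R/\Z$ from $m/N$ to the nearest of the points $\frac1{2\pi}\arg\zeta_i$. Since $\sin\pi t\ge t$ on $[0,\frac12]$, we get $|P(\chi(m))|\ge\delta(m)^{2d}$. Enumerate the frequencies so that $\delta(m_k)$ is nondecreasing. Counting the points $m/N$ in at most $2d$ arcs gives $k\le2d(2N\delta(m_k)+1)$. For $k\ge4d$ we therefore have $\delta(m_k)\ge k/(8dN)$, and so
$$(k/N)^\alpha|\wh f(m_k)|\le(8d)^{2d}|\wh\ell(m_k)| .$$
By the rearrangement inequality,
$$T_\alpha(f)\le\frac1N\sum_{k=1}^N\Big(\frac kN\Big)^\alpha|\wh f(m_k)|\le(8d)^{2d}\|\wh\ell\|_{L^1(\mu)}+\Big(\frac{4d}N\Big)^\alpha\|\wh f\|_{L^1(\mu)} .$$
The first assertion follows from the Cauchy--Schwarz inequality and Plancherel's identity. The second follows from Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:conc}}

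Take $\alpha=1$ and list the elements of $S$ first, so that $S\subset S_{1/2}$. On $\Omega$, inequality \eqref{eq:logan} shows that every $h\in\A(M)$ has $\|h\|_*\le\|\wh h\|_1\le4\|\wh f\|_{L^1(S^c)}$. Apply Lemma \ref{lem:phase} with $R=4\|\wh f\|_{L^1(S^c)}$ and divide by $pN$.

\subsection{Proof of Theorem \ref{thm:rms}}

We shall use the following case of Bourgain's theorem.

\begin{theorem}[Bourgain \cite{Bour}]
Let $K_4(M)$ be the least constant such that $\|\wh h\|_{L^4(\mu)}\le K_4(M)\|\wh h\|_{L^2(\mu)}$ for all $h$ supported in $M$. If $M$ is $p$-generic with $p\le N^{-1/2}$, then $\E K_4(M)\le C_B$, where $C_B\ge1$ is absolute.
\end{theorem}

We also need the elementary inequality
\begin{equation}\label{eq:curv}
(\im z)^2\le2|z|\,(|z|-\re z),\qquad z\in\CC .
\end{equation}

Let $J_0(z)=\frac1N\sum_mu(m)^2\chi(mz)$ and $Q=\sum_{x,x'\in M}|J_0(x+x')|^2$. Since $\|J_0\|_2=1$, we have $\E Q\le p^2N+2p\le\eta/12$. Put $K=3C_B/\eta$. By Markov's inequality, with probability at least $1-\eta$,
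$$K_4(M)\le K,\qquad Q\le\tfrac14,\qquad\|w1_M\|_2^2\le3pN/\eta .$$
Assume these three bounds. Let $h\in\A(M)$ and $y=\im(\overline u\wh h)$. Then
$$2\|y\|_2^2=\|h\|_2^2-\re\sum_{x,x'\in M}h(x)h(x')\overline{J_0(x+x')}\ge(1-\sqrt Q)\|h\|_2^2 ,$$
so $\|y\|_2\ge\frac12\|h\|_2$. H\"older's inequality gives $\|y\|_{L^2(\mu)}^3\le\|y\|_{L^1(\mu)}\|y\|_{L^4(\mu)}^2$. Since $|y|\le|\wh h|$, it follows that
\begin{equation}\label{eq:ylow}
\|y\|_1\ge\frac{\sqrt N}{8K^2}\|h\|_2 .
\end{equation}

Let $\sigma=(32K^2)^{-2}$, and let $S$ carry the $\lfloor\sigma N\rfloor$ largest values of $|\wh f|$. By \eqref{eq:ylow},
$$\|\wh h\|_{L^1(S)}\le\sqrt{\sigma N}\,\|h\|_2\le\tfrac14\|y\|_1 .$$
Thus $\|y\|_{L^1(S^c)}\ge\frac34\|y\|_1$. Also \eqref{eq:nsp} holds, and hence so does \eqref{eq:logan}. The function $z=\overline u(\wh f-\wh h)$ therefore satisfies
$$\im z=-y,\qquad\|z\|_{L^1(S^c)}\le5\|\wh f\|_{L^1(S^c)},\qquad\sum_m\big(|z(m)|-\re z(m)\big)\le\re\langle h,w\rangle .$$
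The last inequality is the condition $\|\wh f-\wh h\|_1\le\|\wh f\|_1$. By \eqref{eq:curv} and the Cauchy--Schwarz inequality,
$$\tfrac9{16}\|y\|_1^2\le\|y\|_{L^1(S^c)}^2\le10\,\|\wh f\|_{L^1(S^c)}\|h\|_2\|w1_M\|_2 .$$
Combine this with \eqref{eq:ylow} and $\|\wh f\|_{L^1(S^c)}\le\sigma^{-\alpha}NT_\alpha(f)$. We obtain $\|h\|_2\le C_{\alpha,\eta}\sqrt{pN}\,T_\alpha(f)$, which proves the theorem.

\subsection{Proof of Theorem \ref{thm:echo}}

A function agrees with $f_0$ outside $M$ exactly when it has the form $g=1-\phi$, where $\phi=1_{\{0\}}+h$ and $\supp h\subset M$. Write $\phi(x)=\sum_m\nu_m\chi(mx)$. Then $\sum_m\nu_m=1$ and
\begin{equation}\label{eq:obj}
N^{-\frac12}\|\wh g\|_1=|1-\nu_0|+\sum_{m\ne0}|\nu_m| .
\end{equation}
Define
$$\lambda=\max\Big\{1,\ \max_{m\ne0}\Big|\sum_{x\in\Lambda}\chi(mx)\Big|\Big\},\qquad\beta=\frac{|\Lambda|}\lambda,\qquad\gamma=\max_m\Big|\sum_{x\in M}\sin\frac{2\pi mx}N\Big| .$$
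Note that $\beta\ge1$ if $\Lambda\ne\emptyset$. Since $\Lambda$ is symmetric, the competitor $\phi=1_{\{0\}}+\lambda^{-1}1_\Lambda$ has $\nu_m\ge0$ for all $m$, and $\nu_0=(1+\beta)/N\le1$. For this competitor, \eqref{eq:obj} equals $2-2(1+\beta)/N$.

Now let $g$ be a minimizer, and put
$$\Sigma=\re\sum_{x\in M}h(x),\qquad\Delta=\sum_{m\ne0}(|\nu_m|-\re\nu_m),\qquad I=\sum_{m\ne0}|\im\nu_m| .$$
Here $\re\nu_0=(1+\Sigma)/N$, so \eqref{eq:obj} is at least $2-2(1+\Sigma)/N+\Delta$. Comparison with the competitor gives $0\le\Delta\le2(\Sigma-\beta)/N$ and $\sum_{m\ne0}|\nu_m|\le2$. By \eqref{eq:curv} and the Cauchy--Schwarz inequality, $I^2\le4\Delta$. Hence
\begin{equation}\label{eq:SI}
\Sigma\ge\beta,\qquad I^2\le8\Sigma/N .
\end{equation}

If $x\in M\setminus\Lambda$, then $\phi(-x)=0$, and so
\begin{equation}\label{eq:odd}
h(x)=\phi(x)-\overline{\phi(-x)}=2i\sum_m(\im\nu_m)\chi(mx).
\end{equation}
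Take real parts and sum over $x\in M\setminus\Lambda$. The sum of $\sin(2\pi mx/N)$ over $\Lambda$ vanishes, so
\begin{equation}\label{eq:off}
\Big|\re\sum_{x\in M\setminus\Lambda}h(x)\Big|\le2\gamma I .
\end{equation}

We first prove (a). If $\Lambda\ne\emptyset$, then $\|h\|_1\ge\Sigma\ge\beta\ge1$. If $\Lambda=\emptyset$, then \eqref{eq:SI} and \eqref{eq:off} give $I\le16\gamma/N$. Since $|\im\nu_0|\le I$, formula \eqref{eq:odd} yields $\|h\|_\infty\le4I\le64|M|/N$.

Next we prove (b). The sums defining $\gamma$ have independent bounded terms, mean zero, and variance at most $pN$. Bernstein's inequality and a union bound over $m$ give $\gamma^2\le CpN\log N$ with probability $1-o_N(1)$. We claim that, with probability $1-o_N(1)$, either $\Lambda=\emptyset$ or
\begin{equation}\label{eq:beta}
\beta\ge\max\big\{1,\ cp\sqrt{N/\log N}\big\}.
\end{equation}
This is immediate if $p^2N\le\log N$, so suppose that $p^2N>\log N$. Apart from the possible point $N/2$, the set $\Lambda$ is a union of pairs $\{x,-x\}$, chosen independently with probability $p^2$. For $m\ne0$, the sum $\sum_{x\in\Lambda}\chi(mx)$ has mean $O(1)$ and variance $O(p^2N)$. By Bernstein's inequality, $\lambda\le Cp\sqrt{N\log N}$ and $|\Lambda|\ge p^2N/2$ with probability $1-o_N(1)$. This proves the claim.

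When \eqref{eq:beta} and the bound on $\gamma$ hold and $N$ is large, we have $\Sigma\ge\beta\ge128\gamma^2/N$. Then \eqref{eq:SI} gives $2\gamma I\le\Sigma/2$, and \eqref{eq:off} gives
$$\sum_{x\in\Lambda}|h(x)|\ge\Sigma-2\gamma I\ge\frac\beta2 .$$
This proves (b).

Finally, if $p\sqrt N\to\infty$, Chebyshev's inequality shows that $0<|\Lambda|\le2p^2N$ with probability $1-o_N(1)$. Part (c) follows from (b) and H\"older's inequality $\|h\|_r\ge|\Lambda|^{\frac1r-1}\|h\|_{L^1(\Lambda)}$.

\section{Appendix: Proof of Lemma \ref{lem:sym}}

We use the Sudakov--Fernique inequality in the following form (\cite[Theorem 2.2.3]{AT}). Let $(X_h)$ and $(Z_h)$ be almost surely bounded, separable Gaussian processes with $\E X_h=\E Z_h$ and $\operatorname{Var}(X_h-X_{h'})\le\operatorname{Var}(Z_h-Z_{h'})$ for all $h,h'$. Then $\E\sup X_h\le\E\sup Z_h$.

\begin{proof}
If $h$ is supported in $A$, then
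$$\sum_xs(x)|h(x)|=\frac1q\sum_x\big(1_A(x)-(1-q)\big)s(x)|h(x)| .$$
Substitute this and enlarge the supremum to all of $\HH$. By Jensen's inequality, the expectation does not decrease when $1-q$ is replaced by $1_{A'}(x)$, where $A'$ is an independent copy of $A$.

The variables $1_A(x)-1_{A'}(x)$ have the joint law of $\theta_x\sgn G_x$, where the $\theta_x\in\{0,1\}$ and the standard real Gaussians $G_x$ are all independent. Also, $\sgn G_x=\sqrt{\pi/2}\;\E[G_x\mid\sgn G_x]$. A second use of Jensen's inequality bounds the left side in the lemma by $\E\sup_{h\in\HH}X_h$, where
$$X_h=\frac{\sqrt{\pi/2}}q\sum_xG_x\theta_xs(x)|h(x)|+\Psi(h).$$
Condition on the $\theta_x$, and let $Z_h=\frac2q\re\langle h,s\xi\rangle+\Psi(h)$. Both processes have mean $\Psi(h)$, and
$$\operatorname{Var}(X_h-X_{h'})\le\frac4{q^2}\sum_xs(x)^2|h(x)-h'(x)|^2=\operatorname{Var}(Z_h-Z_{h'}).$$
The Sudakov--Fernique inequality finishes the proof.
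\end{proof}

\end{document}
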